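# A Retrospective Trust-Region Method for Dynamic Accuracy without Error Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a nonconvex function that can be evaluated at levels of geometrically increasing cost, with no information on the error at any level. The level needed for progress may vary arbitrarily with the value of the objective, and coarser levels may be arbitrarily misleading. We introduce a method in which finer models re-examine the iterates of coarser ones. Its total cost until it first meets an approximate critical point is within a constant factor of the worst-case bound for a trust-region method that is told the right level at every objective value. For Lipschitz gradients, linear models and piecewise constant accuracy requirements, no deterministic method improves on this bound in high dimension, even with that information. When the attainable decrease per step is also unknown and variable, the same method loses at most a squared logarithm, and a loss larger than one logarithm is unavoidable for deterministic black-box controllers. The first bound extends, in expectation, to linear models with random errors of finite mean square.

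**Keywords:** unconstrained minimization, trust-region methods, dynamic accuracy, evaluation complexity, lower bounds.

## 1 Introduction

Many objective functions are computed by a discretization, a simulation or an inner iteration, and become more expensive as they are made more accurate. Trust-region methods can exploit this, because a step only needs errors that are small compared with the decrease it predicts (Carter, 1991; Conn, Gould and Toint, 2000, Section 10.6). The resulting dynamic-accuracy algorithms assume that the error can be prescribed or estimated. This is a strong assumption. Several consecutive meshes or samples may agree with each other and all be wrong, and a level that is adequate in one part of the minimization may be useless in the next.

Bastin, Malmedy, Mouffe, Toint and Tomanos (2007) proposed to let the newest model judge the step just taken. They applied this retrospective principle to the radius, suggested that it could significantly improve dynamic-accuracy methods, and left the analysis open. We apply it to the accuracy level, and show that it can replace error estimates altogether at the price of a constant factor.

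To describe the result, call $f(x)$ the *height* of $x$. Let $\gamma_\ell$ be the cost of an evaluation at level $\ell$, with $\gamma_{\ell+1}\ge2\gamma_\ell$. Suppose that, at height $t$, all levels from $\lambda(t)$ on are accurate enough for a trust-region step, in the sense of A.4 below. If $\nabla f$ is Lipschitz with constant $L$, a method that is given the *profile* $\lambda$ reaches a point with $\|\nabla f\|\le\epsilon$ at a cost of order

$$
\frac{L\,(f(x_0)-\inf f)}{\epsilon^2}\times\big(\text{average of }\gamma_{\lambda(t)}\text{ over the heights }t\big). \tag{1.1}
$$

The average is taken on a grid of spacing proportional to $\epsilon^2/L$. Our method attains (1.1) for every profile without knowing it, and with no logarithmic or additive overhead (Theorem 3.9). The same holds for models of higher order. For profiles that are constant on bands of width a fixed multiple of $\epsilon^2/L$, the bound (1.1) is optimal among deterministic methods in high dimension (Theorem 4.1). We also determine what is lost when the guaranteed decrease per step is unknown and varies with the height (Theorems 3.7 and 4.2). All our bounds concern the cost spent until a solution is first met: without error information, no method can certify that it has found one.

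Existing complexity analyses of dynamic accuracy rely on specified accuracies (Gratton and Toint, 2020; Cartis, Gould and Toint, 2020; see also Berahas, Cao and Scheinberg, 2026) or on sample variances (Bastin, Cirillo and Toint, 2006, for the algorithm closest to our motivation). Kouri et al. (2014) use error indicators that are valid up to a constant. Consistent approximations (Pironneau and Polak, 2002) and inexact restoration (Birgin, Krejić and Martínez, 2020) refine the accuracy by prescribed tests, but to our knowledge have not been shown to match the cost of an informed choice. Multi-fidelity global optimization can adapt, up to logarithms, to an unknown error bound that is uniform over the domain (Fiegel, Gabillon and Valko, 2020). Tuning-free stochastic methods search over a few global constants (Attia and Koren, 2024; Zhao et al., 2026). Here the unknown is a whole function of the height, and the method must move down the hierarchy as well as up.

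Section 2 states the algorithm and Section 3 bounds its cost. Section 4 gives the lower bounds, and Section 5 discusses limitations and open questions.

## 2 A retrospective dynamic-accuracy algorithm

We wish to solve

$$
\min_{x\in\mathbb R^n} f(x),
$$

where $f$ is bounded below, and we write $D=f(x_0)-\inf f$. The algorithm sees $f$ only through a routine $\mathrm{STEP}(x,\ell)$. A *call* to this routine works at level $\ell\in\{0,1,2,\dots\}$, costs at most $c_\ell$, and returns a trial point $y$ with a real number $w$ that is meant to approximate $f(y)$. Trust-region versions of the routine are given in Section 3.2.

Each level keeps a *record* $(z_\ell,v_\ell)$, which is the best point and value known to it. When the algorithm moves up, the finer level restarts both from the point just reached and from its own older record. It can thus discard all the progress claimed in between. A coarser level is used again only after the finer one has beaten its record, so it cannot repeat a false claim. Finally, each level has a *deadline* $\tau_\ell$ by which it must be consulted. Deadlines are spaced by a slowly growing function $\phi$, in the spirit of unbounded search (Bentley and Yao, 1976) and of universal restart strategies (Luby, Sinclair and Zuckerman, 1993).

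**Algorithm 2.1: Retrospective dynamic accuracy (RDA)**

**Step 0: Initialization.** A point $x_0$, a threshold $d\ge0$ and a function $\phi$ are given. For all $j$, set $(z_j,v_j)=(x_0,+\infty)$ and $\tau_j=c_j\phi(0)$. Set $\ell_0=0$ and $k=0$.

**Step 1: Trial point.** Write $\ell=\ell_k$ and compute $(y,w)=\mathrm{STEP}(z_\ell,\ell)$.

**Step 2: Retrospection.** If $k>0$ and $\ell_{k-1}=\ell-1$, also compute $\mathrm{STEP}(z_{\ell-1},\ell)$. If its value is smaller, let its output replace $(y,w)$.

**Step 3: Record and deadline.** The iteration is *successful* if $w\le v_\ell-d$. If $w<v_\ell$, set $(z_\ell,v_\ell)=(y,w)$. Set $T_k=c_{\ell_0}+\dots+c_{\ell_k}$ and $\tau_\ell=T_k+c_\ell\phi(\nu)$, where $\nu$ is the number of iterations performed so far at level $\ell$.

**Step 4: Level update.**

- (a) If the iteration is unsuccessful, or if $\tau_j\le T_k$ for some $j>\ell$, set $\ell_{k+1}=\ell+1$.
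- (b) Otherwise, if $\ell>0$ and $v_\ell\le v_{\ell-1}-d$, set $(z_{\ell-1},v_{\ell-1})=(z_\ell,v_\ell)$ and $\ell_{k+1}=\ell-1$.
- (c) Otherwise, set $\ell_{k+1}=\ell$.

Increase $k$ by one and return to Step 1.

Iterations $0,\dots,k$ cost at most $2T_k$ in total. Only the finitely many levels with $c_j\phi(0)\le T_k$ need to be examined in Step 4.

## 3 Complexity theory

We first analyse the algorithm for a general routine, and then specialize. Our assumptions are as follows.

**A.1** The costs satisfy $c_{\ell+1}\ge2c_\ell>0$. The function $\phi$ is positive and nondecreasing on $[0,\infty)$, satisfies $\phi(\rho^2)\le\kappa_\phi\phi(\rho)$ for $\rho\ge2$ and some constant $\kappa_\phi$, and

$$
\frac1{\phi(0)}+\sum_{\nu\ge0}\frac1{\phi(2^\nu)}\le\frac1{2500}.
$$

One may take $\phi(\rho)=10^4\log_2^2(2+\rho)$. In general, A.1 implies that $\phi$ grows at most like a power of $\log\rho$. We denote by $C$ any constant that depends only on $\phi$.

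**A.2** A *ladder* is given. It consists of thresholds $t_0>t_1>\dots>t_{m-1}>t_m=-\infty$ with $t_{i-1}-t_i\ge d$, real numbers $\bar t_1,\dots,\bar t_m$ with $f(x_0)\le\bar t_1$, and levels $\lambda_1,\dots,\lambda_m$. The interval $(t_i,t_{i-1}]$ is *rung* $i$.

A call from $x$ with output $(y,w)$ is *sound on rung* $i$ if

$$
f(x)\le\bar t_i\ \Rightarrow\ w\le t_i-d,
\qquad\text{and}\qquad
w\le t_{i-1}\ \Rightarrow\ f(y)\le\bar t_i. \tag{3.1}
$$

The first implication says that the call makes progress, and the second that it does not greatly overstate it.

**A.3** For each $i$, every call made before iteration $K$ at a level $\ell\ge\lambda_i$ is sound on rung $i$.

In applications, $K$ is the iteration at which a solution is first met. The ladder is only a tool of the analysis, and may be chosen after the run. A method that knew it would cross each rung by one call at level $\lambda_i$, at the total cost

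$$
W=\sum_{i=1}^m c_{\lambda_i}.
$$

Our aim is to compare $T=T_K$ with $W$.

### 3.1 The Cost of Ignoring the Errors

Throughout this subsection A.1–A.3 hold, and "iteration" means one of $0,\dots,K-1$. Let $b_k$ and $u_k$ be the values of $v_{\ell_k}$ at the beginning and at the end of iteration $k$, and define

$$
h_k=\min\{b_k,\,u_k+d\}.
$$

Then $h_k=u_k+d$ if the iteration is successful, and $h_k=b_k$ otherwise. In both cases $u_k\le h_k\le u_k+d$.

We shall use two facts about records. First, no $v_\ell$ ever increases, and

$$
h_{k'}\le h_k-d\qquad\text{if }k<k'\text{ and }\ell_k=\ell_{k'}. \tag{3.2}
$$

Indeed, a successful iteration leaves $v_\ell=h_k-d$. After an unsuccessful one, level $\ell$ can only be re-entered by Step 4(b), which lowers $v_\ell$ by at least $d$.

Second, a finite record of level $\ell$ is the output of a call at a level at least $\ell$. The two parts of (3.1) therefore give the following.

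> **(R)** If a call at a level $\ge\lambda_i$ starts from a record of a level $\ge\lambda_i$ whose value is at most $t_{i-1}$, then it returns $w\le t_i-d$. For $i=m$, no such call occurs.

For a set $\mathcal K$ of iterations, we write

$$
\pi(\mathcal K)=\sum_{k\in\mathcal K}c_{\ell_{k+1}}
$$

for the cost of their successors. We also set $\rho_j=T/c_j$ and $B_j=2c_j\phi(\rho_j)$. We begin by showing that the deadlines limit the time spent below any level.

**Lemma 3.1** If $\mathcal K$ consists of consecutive iterations at levels below $j$, then $\pi(\mathcal K)\le B_j$.

**Proof.** There are at most $\rho_j$ iterations at level $j$. The deadline $\tau_j$ thus falls at most $c_j\phi(\rho_j)$ after the start of $\mathcal K$, and this bounds the cost of the members of $\mathcal K$ that end before it. The levels of the other members increase strictly, so they cost at most $c_0+\dots+c_{j-1}\le c_j$. The successor of the last member costs at most $c_j$. The result follows since $\phi\ge2$. □

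Call an iteration a *stall* if it is unsuccessful or ends with Step 4(c). The next result shows that the deadlines are cheap, so that only stalls need to be counted.

**Lemma 3.2** If $\mathcal E$ is the set of stalls, then $T\le2c_0+3\pi(\mathcal E)$.

**Proof.** Let $\mathcal G$ be the set of successful iterations that end with Step 4(a). Each move from level $\ell+1$ to level $\ell$ can be matched with a distinct earlier move from $\ell$ to $\ell+1$, and $c_\ell\le c_{\ell+1}/2$. Hence

$$
T\le c_0+\tfrac32\pi(\mathcal E)+\tfrac32\pi(\mathcal G),
$$

and it suffices to show that $\pi(\mathcal G)\le T/3$.

Charge each member of $\mathcal G$ to an expired deadline that triggered it. Once a deadline of level $j$ has triggered a move, the level rises at every iteration until it reaches $j$. That deadline is therefore charged at most $c_1+\dots+c_j\le2c_j$.

Let $a_j$ be the number of deadlines of level $j$ that expire before being reset. Their waiting periods are disjoint subintervals of $[0,T]$, of lengths $c_j\phi(\nu)$ for distinct integers $\nu\ge0$. If $a_j\ge1$, then $\rho_j\ge\phi(0)\ge2500$. Separating the cases $\nu<\sqrt{\rho_j}$ and $\nu\ge\sqrt{\rho_j}$, we obtain

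$$
a_j\le2\sqrt{\rho_j}+\frac{\rho_j}{\phi(\sqrt{\rho_j})}.
$$

The numbers $\rho_j$ differ by factors of at least two. Thus

$$
\pi(\mathcal G)\le2\sum_ja_jc_j
\le2T\sum_{\nu\ge0}\Big(\frac{2^{1-\nu/2}}{50}+\frac1{\phi(2^{\nu/2})}\Big)
\le2T\Big(\frac7{50}+\frac2{2500}\Big)\le\frac T3 .\qquad\square
$$

We now come to the key property. A stall never leads to a level finer than its rung requires, even though its value may be completely wrong.

**Lemma 3.3** If $k$ is a stall and $h_k$ lies in rung $i$, then $\ell_k\le\ell_{k+1}\le\lambda_i$.

**Proof.** The first inequality is clear. Suppose that $\ell_{k+1}>\lambda_i$.

If $k$ is unsuccessful, then $\ell_k\ge\lambda_i$ and $b_k=h_k\le t_{i-1}$. By (R), Step 1 returns $w\le t_i-d<b_k-d$, which is a contradiction.

Otherwise $k$ ends with Step 4(c), and $\ell=\ell_k>\lambda_i$. Since Step 4(b) did not apply, we have $v_{\ell-1}<u_k+d=h_k\le t_{i-1}$. The record of level $\ell-1$ has not changed since the last iteration at that level. The successor $k'\le k$ of that iteration made a call from this record in Step 2. As $\ell-1\ge\lambda_i$, property (R) gives $u_k\le u_{k'}\le t_i-d$. This contradicts $u_k+d=h_k>t_i$. □

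We also need to know that real progress is not lost.

**Lemma 3.4** Suppose that $\ell_k\ge\lambda_i$ and $u_k\le t_{i-1}$. Then every later iteration $k'$ with $\ell_{k'}\ge\lambda_i$ satisfies $u_{k'}\le t_i-d$. For $i=m$, there is no such iteration.

**Proof.** By induction, it suffices to consider the first such $k'$. If $k'=k+1$, it makes a call from the record left by iteration $k$, whichever case of Step 4 applied. If $k'>k+1$, then $\ell_k=\ell_{k'}=\lambda_i$ and the record of this level has not changed in between, so the same is true. The result follows from (R). □

Coarse levels may report values above the ladder, or keep descending for ever below $\inf f$. The next lemma bounds the cost of both failures.

**Lemma 3.5**

(a) Every iteration at a level $\ge\lambda_1$ satisfies $u_k\le t_1-d$, and $\pi(\{k:h_k>t_0\})\le B_{\lambda_1}$.

(b) We have $\pi(\{k\in\mathcal E:h_k\le t_{m-1}\})\le3\sum_{j\le\lambda_m}B_j$.

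**Proof.** (a) The first iteration at each level makes a call from $x_0$, and $f(x_0)\le\bar t_1$. The first claim thus follows from (3.1). After level $\lambda_1$ has been visited, a lower level can only be reached by copying records downwards. All subsequent iterations therefore have $u_k\le t_1-d$, and so $h_k\le t_1$. Lemma 3.1 applies to the iterations that precede this first visit.

(b) Call $k$ *deep* if $u_k\le t_{m-1}$. All the stalls in question are deep. Let $a(k)$ be the highest level of a deep iteration up to and including $k$.

Fix $a$, and consider the deep iterations with $a(k)=a$. After the first of them, we have $v_a\le t_{m-1}$. Level $a+1$ is not visited between two of them, because the return to level $a$ through Step 4(b) would require a deep iteration at level $a+1$. By Lemma 3.1, they contribute at most $B_{a+1}$. Summing over $a<\lambda_m$ gives at most $\sum_{j\le\lambda_m}B_j$.

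It remains to consider the first deep iteration $k$ at a level $\ge\lambda_m$, if there is one, and those that follow it. The latter are at levels below $\lambda_m$ by Lemma 3.4, and contribute at most $B_{\lambda_m}$. If $k$ is itself a stall with $h_k\le t_{m-1}$, it contributes at most $c_{\lambda_m}$ by Lemma 3.3. □

We can now state our main result.

**Theorem 3.6** Suppose that A.1–A.3 hold, that $d>0$, and that $t_{i-1}-t_i=d$ for all $i<m$. Then

$$
T_K\le C\sum_{i=1}^mc_{\lambda_i}.
$$

**Proof.** Let $i<m$. By (3.2), each level has at most one iteration with $h_k$ in rung $i$. By Lemma 3.3, the stalls in this rung contribute at most

$$
\sum_{\ell\le\lambda_i}c_{\min\{\ell+1,\lambda_i\}}\le3c_{\lambda_i} \tag{3.3}
$$

to $\pi(\mathcal E)$. Lemma 3.5 covers the other stalls. With $\lambda_*=\max_i\lambda_i$, we obtain

$$
\pi(\mathcal E)\le3W+4\sum_{j\le\lambda_*}B_j .
$$

Since $\phi(\rho)\le C\sqrt{1+\rho}$ and the costs grow geometrically, the last sum is at most $C\sqrt{W(T+W)}$. Lemma 3.2 then gives $T\le11W+C\sqrt{W(T+W)}$, and hence $T\le CW$. □

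The same algorithm also competes with ladders whose rungs are much wider than $d$, and of unequal widths. These describe a method that is guaranteed larger decreases at some heights than at others.

**Theorem 3.7** Suppose that A.1–A.3 hold with $d\ge0$, and let $N_j$ be the number of rungs with $\lambda_i=j$. Then

$$
T_K\le C\sum_jN_j\,c_j\,\phi(N_j).
$$

In particular, $T_K\le CW\log^2(m+1)$ if $\phi(\rho)=10^4\log_2^2(2+\rho)$.

**Proof.** For $1\le i\le m$, let $k_i$ be the first iteration with $\ell_k\ge\lambda_i$ and $u_k\le t_{i-1}$, or $k_i=K$ if there is none. Call these iterations *key*. Set $k_0=-1$, $k_{m+1}=K$ and $\lambda_0=\lambda_{m+1}=0$.

Every iteration that is not key lies strictly between $k_i$ and $k_{i+1}$ for some $i$. Its level is then below $\max\{\lambda_i,\lambda_{i+1}\}$, by Lemma 3.5(a) if $i=0$ and by Lemma 3.4 otherwise. Lemma 3.1 shows that these iterations contribute at most $2\sum_{i=1}^mB_{\lambda_i}$ to $\pi(\mathcal E)$.

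If $k<k'$ are key iterations at the same level and $k'=k_i$, then $u_{k'}\le t_{i-1}<u_k$. Their end values are therefore separated by a threshold. Now, if $h_k$ lies in rung $i$, then $u_k$ lies in rung $i$ or $i+1$. Each level thus has at most two key iterations with $h_k$ in a given rung. By Lemma 3.3, (3.3) and Lemma 3.5(a), the key stalls contribute at most $6W+B_{\lambda_1}$. Lemma 3.2 yields

$$
T\le C_1\sum_jN_jc_j\phi(\rho_j), \tag{3.34}
$$

where $C_1$ depends only on $\phi$.

Let $\beta\ge2$, and consider the levels with $N_j\ge1$. If $\rho_j\le\beta^2N_j^2$, then A.1 gives $\phi(\rho_j)\le C_\beta\phi(N_j)$. For the other levels,

$$
N_jc_j\phi(\rho_j)\le\frac T\beta\,\frac{\phi(\rho_j)}{\sqrt{\rho_j}} .
$$

These terms sum to at most $CT/\beta$, because the corresponding $\rho_j$ exceed one and differ by factors of at least two. Choosing $\beta$ so large that they account for at most $T/2$ in the previous bound on $T$ completes the proof. □

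### 3.2 Trust-Region Steps

Suppose now that level $\ell$ supplies a value $f_\ell(x)$, or a continuous model $M_\ell(x,s)$ of $f(x+s)-f(x)$ with $M_\ell(x,0)=0$, at the cost $\gamma_\ell$, where $\gamma_{\ell+1}\ge2\gamma_\ell$. No regularity in $x$ is required. Our routines compute a point $x^+$ from $x$. They return whichever of $x$ and $x^+$ has the smaller computed value, together with that value.

**Lemma 3.8** Let $t\in\mathbb R$ and $\omega>0$. Suppose that

$$
|f_\ell(z)-f(z)|\le\omega+\tfrac12|f(z)-t|\qquad\text{for }z\in\{x,x^+\}, \tag{3.4}
$$

and that $f(x^+)\le f(x)-8\omega$ whenever $t-6\omega<f(x)\le t+2\omega$. Then

$$
f(x)\le t+2\omega\ \Rightarrow\ w\le t-2\omega,
\qquad\text{and}\qquad
w\le t\ \Rightarrow\ f(y)\le t+2\omega .
$$

**Proof.** If $f(x)\le t+2\omega$, one of the two points has $f(z)\le t-6\omega$. Then (3.4) gives $w\le f_\ell(z)\le t-\frac12(t-f(z))+\omega\le t-2\omega$. If $w\le t<f(y)$, then (3.4) gives $f(y)-t\le\omega+\frac12(f(y)-t)$. □

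Such a call is therefore sound on a rung with $t_{i-1}=t$, width $\omega\ge d$ and $\bar t_i=t+2\omega$. It is sound on the last rung, with the same $t_{m-1}$ and $\bar t_m$, provided that $f(x)>\bar t_m$.

Fix $\delta>0$ and an integer $q\ge1$, and set $d=q\delta$. Write

$$
\mathrm{pred}(\Delta)=-\min_{\|s\|\le\Delta}M_\ell(x,s).
$$

A *trust-region step* minimizes the model in the smallest ball for which $\mathrm{pred}(\Delta)=20\delta$, and is zero if there is no such ball. For linear models this is a step of Polyak's type. The point $x^+$ is obtained by $q$ consecutive steps, so that $c_\ell=(q+2)\gamma_\ell$.

For some $r>0$, let the target $\mathcal S$ be any set that contains all points $x$ such that

$$
f(x+s)\ge f(x)-29\delta\qquad\text{for all }\|s\|\le r. \tag{3.5}
$$

The algorithm knows neither $r$ nor $\mathcal S$, nor the profile $\lambda$ in the following assumption.

**A.4** For every $t\in\mathbb R$ and every level $\ell\ge\lambda(t)$, we have

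$$
|f_\ell(x)-f(x)|\le d+\tfrac12|f(x)-t|\qquad\text{for all }x. \tag{3.6}
$$

Moreover, if $x\notin\mathcal S$ and $|f(x)-t|\le40d$, then

$$
|f(x+s)-f(x)-M_\ell(x,s)|\le4\delta+\tfrac14\mathrm{pred}(\|s\|)\qquad\text{for all }\|s\|\le r. \tag{3.7}
$$

For $q=1$, these are the usual dynamic-accuracy requirements, imposed near the height $t$. Away from that height, the error in the values may grow linearly and the models may be arbitrary. For large $q$, the error in the values may greatly exceed the reduction predicted by a step, as in Bastin et al. (2006).

**Theorem 3.9** Suppose that A.1 and A.4 hold. Then Algorithm RDA builds a model at a point of $\mathcal S$ at a total cost of at most

$$
C\,q\sum_{i=0}^{\lfloor D/d\rfloor+3}\gamma_{\lambda(f(x_0)-id)}. \tag{3.8}
$$

**Proof.** Let $m=\lfloor D/d\rfloor+4$. Define $t_i=f(x_0)-id$ for $i<m$, and set $\bar t_i=t_{i-1}+2d$ and $\lambda_i=\lambda(t_{i-1})$. Then A.2 holds and $\bar t_m<\inf f$. Let $K$ be any index such that no model is built at a point of $\mathcal S$ before iteration $K$.

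Consider a step from a point $x\notin\mathcal S$ at which (3.7) holds. If $\mathrm{pred}(r)<20\delta$, then (3.7) implies (3.5), which is impossible. The radius is thus at most $r$, and (3.7) shows that the step changes $f$ by an amount in

$$
I=[-29\delta,-11\delta].
$$

Now let $t=t_{i-1}$, and consider a call at a level $\ge\lambda_i$ from a point with $t-6d<f(x)\le t+2d$. By induction, all its $q$ steps start at heights within $40d$ of $t$. Hence $f(x^+)\le f(x)-11d$. Lemma 3.8 with $\omega=d$ shows that A.3 holds, and Theorem 3.6 bounds $2T_K$ by (3.8). Since $T_K\ge Kc_0$, there is a largest such $K$, and the result follows. □

To recover (1.1), suppose that $\nabla f$ is Lipschitz with constant $L$, and let $M_\ell(x,s)=\langle g_\ell(x),s\rangle$. Define

$$
r=\sqrt{8\delta/L},\qquad \epsilon=12\sqrt{L\delta},\qquad \mathcal S=\{x:\|\nabla f(x)\|\le\epsilon\}. \tag{3.9}
$$

This choice of $\mathcal S$ is admissible, since (3.5) implies $r\|\nabla f(x)\|\le29\delta+\frac12Lr^2=33\delta$. Condition (3.7) holds as soon as

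$$
\|g_\ell(x)-\nabla f(x)\|\le\tfrac15\|\nabla f(x)\|, \tag{3.10}
$$

because the error is then at most $\frac14\|g_\ell(x)\|$. For $q=1$ and $D\ge\delta$, the bound (3.8) is (1.1). The user supplies only the tolerance $\delta$, in units of the objective.

More generally, suppose that the $p$-th derivative of $f$ is Lipschitz with constant $L_p$, and choose $r$ by $L_pr^{p+1}=2(p+1)!\,\delta$. Then (3.7) holds for any model within $2\delta$ of the Taylor increment of degree $p$ on the ball of radius $r$. Writing $\epsilon=\delta/r$, condition (3.5) excludes any decrease larger than $29\epsilon r$ on that ball. For $q=1$, the cost of meeting such a point is $O(1+DL_p^{1/p}\epsilon^{-(p+1)/p})$ times the average of $\gamma_{\lambda(t)}$. For $p>2$, this counts evaluations only, since the subproblem may be hard.

Theorem 3.7 gives the complexity of nested iteration when convergence is linear.

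**Corollary 3.10** Suppose that A.1 holds and that $\nabla f$ is Lipschitz with known constant $L$. Suppose also that, for unknown constants $\kappa\ge1$, $e>0$ and $\vartheta\in(0,1)$, and for all $x$ and $\ell$,

$$
\|\nabla f(x)\|^2\ge\frac L\kappa\,(f(x)-\inf f),\qquad
|f_\ell(x)-f(x)|\le e\vartheta^\ell,\qquad
\|g_\ell(x)-\nabla f(x)\|^2\le Le\vartheta^\ell .
$$

Use $d=0$ and $x^+=x-g_\ell(x)/L$. For $0<\epsilon<D$, let $\ell(\epsilon)$ be the least level with $e\vartheta^\ell\le\epsilon/(44\kappa)$. Then Algorithm RDA meets a point with $f-\inf f\le\epsilon$ at a cost of at most $C_0+C_1\gamma_{\ell(\epsilon)}$, where $C_0$ and $C_1$ do not depend on $\epsilon$.

**Proof.** Assume that $\inf f=0$. Let $t_i=D(1-\frac1{40\kappa})^i$, $\omega_i=t_{i-1}/(40\kappa)$ and $\bar t_i=t_{i-1}+2\omega_i$. Stop at the first $m$ with $\bar t_m\le\epsilon$, and reset $t_m=-\infty$. Let $\lambda_i$ be the least level with $e\vartheta^\ell\le\omega_i$. Since $\omega_m\ge\epsilon/(44\kappa)$, we have $\lambda_m\le\ell(\epsilon)$.

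If $f(x)>t_{i-1}-6\omega_i$, then $\|\nabla f(x)\|^2\ge34L\omega_i$. For $\ell\ge\lambda_i$, it follows that

$$
f(x)-f(x^+)\ge\frac{\|\nabla f(x)\|^2-\|g_\ell(x)-\nabla f(x)\|^2}{2L}\ge8\omega_i .
$$

By Lemma 3.8, A.3 holds until a call is made from a point with $f\le\epsilon$. Finally, $N_j\le1+40\kappa\ln(1/\vartheta)$ for $j\ge1$, and $N_0$ is bounded independently of $\epsilon$. Theorem 3.7 gives the result. □

### 3.3 Random Errors

Since the ladder may be chosen after the run, random errors can be handled by raising the $\lambda_i$ above the levels at which errors actually occurred. We keep the linear models and the notation (3.9). We cap the radius of each step at $r$, which requires $L$ to be known. Expectations of errors are conditional on everything that precedes the evaluation, and the estimates may be biased.

**Theorem 3.11** Suppose that A.1 holds, that $\nabla f$ is Lipschitz with constant $L$, and that $\gamma_\ell=2^\ell$. There is a constant $\eta>0$, depending only on $\phi$, with the following property. Suppose that, for all $t$ and all $\ell\ge\lambda(t)$,

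$$
\mathbb E\,|f_\ell(x)-f(x)|^2\le\eta\,d\,(d+|f(x)-t|)\qquad\text{for all }x,
$$

$$
\mathbb E\,\|g_\ell(x)-\nabla f(x)\|^2\le\eta\,\epsilon^2\qquad\text{if }|f(x)-t|\le40d .
$$

Then the expected cost of building a model at a point of $\mathcal S$ is bounded by (3.8).

**Proof.** Use the ladder of Theorem 3.9. Consider a call from $x$ at level $\ell$, and let $\mathcal R$ be the set of rungs with $\lambda_i\le\ell$.

We first examine a value computed at a point $z$. Put $a_i=1+|f(z)-t_{i-1}|/d$ and $a=\min_{i\in\mathcal R}a_i$. The mean square error is at most $\eta d^2a$. Condition (3.4), with $t=t_{i-1}$ and $\omega=d$, thus fails with probability at most $4\eta a/a_i^2$. Since

$$
\sum_{i\in\mathcal R}a_i^{-2}\le2\sum_{\nu\ge0}(a+\nu)^{-2}\le\frac4a,
$$

it fails on at most $16\eta$ rungs of $\mathcal R$ in expectation.

Next consider a step from a point outside $\mathcal S$, with gradient error of norm $\xi$. Let $\zeta$ be the distance from the resulting change in $f$ to the interval $I$. If $\xi\le\epsilon/5$, then (3.10) holds, the cap is inactive, and $\zeta=0$. In any case the change in $f$ is at most $24\delta+\xi r$ in absolute value, so $\zeta\le35\delta+\xi r$. As $\epsilon r\le34\delta$, we conclude that $\zeta\le1045\,\delta\,\xi^2/\epsilon^2$.

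Let $Z_i$ be the sum of $\zeta$ over the steps of the call that start outside $\mathcal S$, at heights within $40d$ of $t_{i-1}$. Then $\mathbb E Z_i\le1045\,\eta d$ for $i\in\mathcal R$. Suppose that $t_{i-1}-6d<f(x)\le t_{i-1}+2d$, that $Z_i\le d$, and that no step starts in $\mathcal S$. By induction, all steps start within $40d$ of $t_{i-1}$, and $f(x^+)\le f(x)-10d$.

Say that the call *spoils* rung $i\in\mathcal R$ if (3.4) fails, or if $t_{i-1}-6d<f(x)\le t_{i-1}+2d$ and $Z_i>d$. The condition on $f(x)$ holds for at most eight rungs. By Markov's inequality, a call thus spoils at most $32\eta+8360\eta\le10^4\eta$ rungs in expectation. By Lemma 3.8, a call that builds no model in $\mathcal S$ is sound on every rung of $\mathcal R$ that it does not spoil.

Fix an integer $\bar K$. Let $K$ be the first iteration that builds a model in $\mathcal S$, or $\bar K$ if this is smaller. Raise each $\lambda_i$ just above the level of every call that spoils rung $i$ in iterations $0,\dots,K$. Then A.3 holds for the new ladder. A call at level $\ell$ adds at most $2c_\ell$ to $W$ for each rung that it spoils. There are at most two calls per iteration, and both the level of iteration $k$ and the event $k\le K$ are determined before that iteration starts. Theorem 3.6 therefore gives

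$$
\mathbb E\,T_K\le C\,(W+4\cdot10^4\eta\,\mathbb E\,T_K).
$$

The variable $T_K$ is bounded, so $\mathbb E\,T_K\le2CW$ for small enough $\eta$. We conclude by letting $\bar K\to\infty$. □

For example, let level $\ell$ average $2^\ell$ independent unbiased samples of the value or of the gradient. Suppose that their variances are at most $\sigma^2(f(x))$, where $\sigma^2$ is an unknown positive Lipschitz function, and that $D>0$. Choose $q=\lceil\epsilon/\delta\rceil$, so that $d/\epsilon\to1$ as $\epsilon\to0$. On the relevant range of heights and for all small $\epsilon$, the hypotheses of Theorem 3.11 hold once $2^{\lambda(t)}\ge2\sigma^2(t)/(\eta\epsilon^2)$. Then (3.8) is a Riemann sum, and the expected number of samples is at most

$$
C\,\frac{L}{\epsilon^4}\int_{\inf f}^{f(x_0)}\sigma^2(t)\,dt .
$$

This has the form of the optimal rate for bounded variance (Arjevani et al., 2023), with the largest variance replaced by its average over the heights.

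## 4 Lower bounds

We first show that knowing the profile does not allow a better bound than (3.8). The construction reveals one direction per query, as do the zero-chains of Carmon, Duchi, Hinder and Sidford (2020). We need in addition that each direction be visible only in a narrow range of heights.

**Theorem 4.1** There is an absolute constant $\kappa$ with the following property. Let $L,\epsilon>0$, $d=\delta=\epsilon^2/(144L)$ and $H=\kappa d$. Given any levels $\mu_1,\dots,\mu_J$, define

$$
\lambda(t)=\mu_i\quad\text{if}\quad J-i+\tfrac12<t/H\le J-i+\tfrac32,
$$

and $\lambda(t)=0$ elsewhere. Consider any deterministic algorithm that knows these data and may query $(f_\ell(x),g_\ell(x))$ at any point and level, at the cost $\gamma_\ell$. In every sufficiently large dimension, there is a problem satisfying A.4, with $L$-Lipschitz gradient, $f\ge0$ and $f(x_0)=JH$, on which the algorithm spends at least $\sum_i\gamma_{\mu_i}$ before querying a point with $\|\nabla f\|\le\epsilon$.

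For these profiles, (3.8) is at most $C\sum_i\gamma_{\mu_i}$, so that the two bounds match.

**Proof.** Define $\theta\ge0$ by $\theta'(y)=-\min\{|y|,\max\{2-y,0\}\}$ and $\theta(2)=0$. Then $\theta(0)=1$, $\theta(\frac12)=\frac78$, $\theta(1)=\frac12$, and $\theta'^2=2\theta$ on $[1,\infty)$. Fix smooth functions $\chi$ and $\beta$ such that:

- $0\le\chi\le1$, with $\chi=1$ on $(-\infty,\frac18]$ and $\chi=0$ on $[\frac14,\infty)$;
- $\beta$ is supported in $[-\frac12,\frac12]$, with $\beta(y)=-y$ on $[-\frac14,\frac14]$.

Choose $\alpha\in(0,\frac18]$ so that $\alpha\|\beta'\|_\infty\le\frac18$ and $\alpha\|\beta\|_\infty(1+\|\chi'\|_\infty)\le\frac12$. For $\xi\in\mathbb R^J$, put

$$
S_i=\sum_{j\le i}\theta(\xi_j),\qquad F(\xi)=S_J+\alpha\sum_{i=1}^J\chi(S_{i-1})\,\beta(\xi_i).
$$

The $i$-th term of the last sum is supported in the set where $S_{i-1}\le\frac14$ and $|\xi_i|\le\frac12$. These closed sets are disjoint, since $S_i\ge\frac78$ on the $i$-th. On that set, $\|\nabla S_{i-1}\|^2=2S_{i-1}\le\frac12$. Hence $\nabla F$ is Lipschitz with an absolute constant $L_0\ge1$. Moreover $F\ge0$ and $F(0)=J$.

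We claim that $\|\nabla F(\xi)\|\ge\alpha$ if $\xi_J=0$. Let $i$ be the first index with $\xi_i<1$. Only the $i$-th term of the last sum can be nonzero near $\xi$. If $S_{i-1}\ge\frac18$, then

$$
\partial_jF=\theta'(\xi_j)\big(1+\alpha\chi'(S_{i-1})\beta(\xi_i)\big)\qquad(j<i),
$$

and these components have norm at least $\frac12\sqrt{2S_{i-1}}\ge\frac14$. Otherwise $\partial_iF=\theta'(\xi_i)+\alpha\beta'(\xi_i)$. This is at most $-\alpha$ if $|\xi_i|\le\frac14$, and at most $-\frac14+\frac18$ if not. The claim follows.

Suppose next that $\xi_i=\dots=\xi_J=0$. Then $\partial_jF=0$ for $j>i$, and $\partial_iF=-\alpha\chi(S_{i-1})$. If the latter is nonzero, then

$$
F(\xi)=J-i+1+S_{i-1},\qquad 0\le S_{i-1}<\tfrac14 . \tag{4.1}
$$

Now take $x_0=0$, $R=2L_0\epsilon/(\alpha L)$ and $H=LR^2/L_0$. Then $\kappa=H/d=576L_0/\alpha^2$ is absolute, and $40d<H/4$. For orthonormal vectors $p_1,\dots,p_J$, let

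$$
f(x)=HF(\xi),\qquad \xi_i=\langle p_i,x\rangle/R .
$$

Then $\nabla f$ is $L$-Lipschitz, and $\|\nabla f(x)\|\ge2\epsilon$ whenever $\xi_J=0$. All levels return exact values. They also return exact gradients, except that a level $\ell<\mu_i$ omits the component along $p_i$ when $\xi_i=\dots=\xi_J=0$. By (4.1), this creates an error only at heights that are more than $40d$ away from every $t$ with $\lambda(t)\ne\mu_i$. Thus A.4 holds.

We choose the $p_i$ as the algorithm runs, each orthogonal to the earlier ones and to all queries made so far. Suppose that $p_1,\dots,p_{i-1}$ have been chosen. The answer to a query at a level below $\mu_i$ does not involve the remaining vectors. At the first query at a level $\ge\mu_i$, we choose $p_i$, and the answer does not involve $p_{i+1},\dots,p_J$. Choosing all $J$ vectors therefore takes a cost of at least $\sum_i\gamma_{\mu_i}$. We stop when the cost reaches this value, and choose any remaining vectors in the same way. All queries up to that point have $\xi_J=0$. Any dimension larger than $J+1+\sum_i\gamma_{\mu_i}/\gamma_0$ suffices. □

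The same adversary, in a larger dimension, forces a method that never lowers its level to pay $\sum_i\gamma_{\max\{\mu_1,\dots,\mu_i\}}$. If $\gamma_{\mu_1}=J$ and $\gamma_{\mu_i}=\gamma_0=1$ for $i>1$, this is $J^2$, whereas Algorithm RDA pays $O(J)$.

We finally show that the factor $\phi$ in Theorem 3.7 is necessary. A *controller* is a deterministic algorithm that sees only the outputs of $\mathrm{STEP}$, and calls it at levels of its choice from $x_0$ or from previously returned points.

**Theorem 4.2** Let $c_\ell=2^\ell$, $d=1$, and let $\psi$ be positive and nondecreasing. Consider all objectives, routines and ladders satisfying A.2 for which every call from a point with $f>\bar t_m$, at a level $\ge\lambda_i$, is sound on rung $i$. Suppose that a controller always produces a point with $f\le\bar t_m$ at a cost of at most $\sum_jN_jc_j\psi(N_j)$. Then

$$
\sum_{\nu\ge2}\frac1{\psi(2^\nu)}\le8 .
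$$

**Proof.** Let $x_0=0\in\mathbb R$ and $T=2^Q$, and let $f(x)=\max\{x,-2T-3\}$. Run the controller with the routine that returns $y=w=x-2$ at every level, and keep the longest initial sequence of calls of total cost at most $T$. All the points produced are integers in $[-2T,0]$.

For $0\le j\le Q$, let $n_j$ be the number of these calls at levels $\ge j$, and let $P_j$ be the set of their starting points. Then

$$
\sum_jn_j2^j\le2T,\qquad n_j\le2^{Q-j}.
$$

Fix $j$. Build a ladder whose finite thresholds are $0$, $-2T-2$ and the elements of $P_j\cup(P_j-1)$, with $\bar t_i=t_{i-1}$ and $\lambda_i=j$ for all $i$. It has $m\le2n_j+2\le2^{Q-j+2}$ rungs. Modify the routine at levels $\ge j$, so that it returns $y=w=t_i-1$ from any point of rung $i<m$. These calls are sound on every rung, and their outputs on $P_j$ are unchanged.

The controller therefore makes the same calls on the new problem, and cannot reach $\bar t_m=-2T-2$ at a cost of $T$ or less. Hence

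$$
T\le2^jm\,\psi(m)\le2^{j+1}(n_j+1)\,\psi(2^{Q-j+2}).
$$

Dividing by the last factor and summing over $j$ gives $T\sum_{\nu=2}^{Q+2}1/\psi(2^\nu)\le8T$. We conclude by letting $Q\to\infty$. □

Among positive nondecreasing functions with $\psi(\rho^2)=O(\psi(\rho))$, Theorems 3.7 and 4.2 thus identify the attainable overheads exactly, up to constants: they are those with $\sum_\nu1/\psi(2^\nu)<\infty$. For the sufficiency, take $\phi$ to be a large multiple of $\psi$. In particular, an overhead of order $\log^{1+a}N_j$ is attainable for every $a>0$, and one of order $\log N_j$ is not.

## 5 Conclusion and perspectives

We have shown that a trust-region method can control its own accuracy without error estimates, by letting finer models re-examine the work of coarser ones. When the guaranteed decrease per step is fixed, as in the standard nonconvex analysis, this costs only a constant factor, however the required level varies with the height. When that decrease is unknown and variable, the loss is slightly more than logarithmic, and we have characterized it for deterministic controllers.

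The results have limits. The benchmark is a worst-case bound, in which each height is charged for its most demanding point. It is not the cost of one particular informed trajectory. The analysis requires all levels finer than $\lambda(t)$ to be accurate too. Our constants are large and have not been optimized, and we report no numerical experiments.

Two questions remain open. Theorem 4.2 treats the step as a black box, and a method that exploits smoothness directly might avoid the logarithmic loss. It would also be useful to extend the approach to constrained problems, where the merit function itself changes during the run.

## References

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, **199**, 165–214, 2023.

A. Attia and T. Koren. How free is parameter-free stochastic optimization? *International Conference on Machine Learning*, 2024.

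F. Bastin, C. Cirillo, and Ph. L. Toint. An adaptive Monte-Carlo algorithm for computing mixed logit estimators. *Computational Management Science*, **3**(1), 55–80, 2006.

F. Bastin, V. Malmedy, M. Mouffe, Ph. L. Toint, and D. Tomanos. A retrospective trust-region method for unconstrained optimization. Report 07/08, University of Namur, 2007. Published in *Mathematical Programming*, **123**, 395–418, 2010.

J. L. Bentley and A. C. Yao. An almost optimal algorithm for unbounded searching. *Information Processing Letters*, **5**(3), 82–87, 1976.

A. S. Berahas, L. Cao, and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

E. G. Birgin, N. Krejić, and J. M. Martínez. Iteration and evaluation complexity for the minimization of functions whose computation is intrinsically inexact. *Mathematics of Computation*, **89**, 253–278, 2020.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, **184**, 71–120, 2020.

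R. G. Carter. On the global convergence of trust region algorithms using inexact gradient information. *SIAM Journal on Numerical Analysis*, **28**(1), 251–265, 1991.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. Strong evaluation complexity of an inexact trust-region algorithm for arbitrary-order unconstrained nonconvex optimization. arXiv:2011.00854, 2020.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

C. Fiegel, V. Gabillon, and M. Valko. Adaptive multi-fidelity optimization with fast learning rates. *International Conference on Artificial Intelligence and Statistics*, 2020.

S. Gratton and Ph. L. Toint. A note on solving nonlinear optimization problems in variable precision. *Computational Optimization and Applications*, **76**, 917–933, 2020.

D. P. Kouri, M. Heinkenschloss, D. Ridzal, and B. G. van Bloemen Waanders. Inexact objective function evaluations in a trust-region algorithm for PDE-constrained optimization under uncertainty. *SIAM Journal on Scientific Computing*, **36**(6), A3011–A3029, 2014.

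M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, **47**(4), 173–180, 1993.

O. Pironneau and E. Polak. Consistent approximations and approximate functions and gradients in optimal control. *SIAM Journal on Control and Optimization*, **41**(2), 487–510, 2002.

Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, and P. Zhao. Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888, 2026.
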